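# Increasing the Action Gap Stabilizes Fitted Value Iteration up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-increasing operators were designed to make dynamic programming tolerate function approximation. Their known guarantees, however, assume that every backup is fitted accurately. We show that increasing the action gap can remove this assumption, and we determine exactly when. We study centered advantage learning (CAL), which enlarges action gaps around the mean action value instead of the maximum. Suppose that data come from the stationary distribution of a uniform behavior policy, and let $\kappa$ be the squared maximal correlation between an action and the next state. If $\gamma^2(1+\kappa(|\mathcal A|-1))<1$, then CAL with least squares converges on every closed convex function class. Its performance bound needs neither Bellman completeness nor a separate concentrability assumption. In contrast, value iteration, advantage learning, dynamic policy programming and their common generalization can all diverge even when $\kappa=0$. The threshold is sharp: above it, no algorithm attains the rate $n^{-1/2}$ from $n$ transitions, and we find the exact minimax exponent.

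## 1 Introduction

Approximate value iteration (AVI) alternates a Bellman backup with a least-squares fit. The backup contracts in the maximum norm, whereas the fit is non-expansive in a Euclidean norm. Because of this mismatch, such methods can diverge even when the function class contains the solution (Baird 1995).

Baird (1993) and Bellemare et al. (2016) argued that function approximation does less harm when the value differences between actions are enlarged. Kozuno, Uchibe, and Doya (2017) placed advantage learning (AL), value iteration and dynamic policy programming (DPP; Azar, Gómez, and Kappen 2012) in one family, generalized value iteration (GVI). They bounded the loss of its approximate version, AGVI, in terms of the errors made in each backup.

Such a bound takes the errors as given. With a fixed function class, the errors depend on the iterates and may grow with them. The original question therefore remains: *can a larger action gap make dynamic programming work with a function class that cannot represent the backups?*

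We answer this question. Larger gaps help when a single action reveals little about the next state, as in a noisy system with a short time step. They must be measured from the mean action value, and the enlargement must be of the order of the horizon. Least squares then acts in a geometry where the Bellman optimality operator contracts.

Our results are the following.

- Below an explicit threshold, fitted CAL converges on every closed convex class (Theorem 1).
- Its loss depends only on the excess risk of each regression and on how well the class represents one function (Theorem 2). An incremental version needs $O((1-\gamma)^{-3}\varepsilon^{-2})$ transitions with realizable, well-conditioned linear features (Theorem 3).
- Above the threshold, no gap size guarantees convergence, and no algorithm attains the rate $n^{-1/2}$. We determine the optimal exponent (Theorems 4 and 5).
- Every member of the AGVI family diverges on a two-state problem below the threshold (Proposition 6).

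## 2 Preliminaries

### 2.1 Basic Definitions

An MDP has states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$, rewards $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. We take $\mathcal S$ and $\mathcal A$ finite. No bound depends on $|\mathcal S|$, and the proofs carry over to measurable state spaces with integrals in place of sums.

For a function $f$ on $\mathcal S\times\mathcal A$, a function $g$ on $\mathcal S$ and a policy $\pi$, write

$$\pi f(s)=\sum_a\pi(a|s)f(s,a),\qquad mf(s)=\max_af(s,a),\qquad Pg(s,a)=\sum_{s'}P(s'|s,a)g(s').$$

Powers are pointwise, and $\pi f^2$ means $\pi(f^2)$. A function on $\mathcal S$ is also viewed as a function on $\mathcal S\times\mathcal A$. The operator $TQ=r+\gamma PmQ$ has fixed point $Q^*$. We put $V^*=mQ^*$ and write $V^\pi$ for the value of $\pi$.

### 2.2 Off-Policy Data

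Data come from a known behavior policy $\mu$ with $\mu(a|s)>0$. Define

$$C=\max_{s,a}\frac1{\mu(a|s)}-1\ \ge 1 .$$

For the uniform policy, $C=|\mathcal A|-1$.

Let $\nu$ be a stationary state distribution of $\mu$. No action leaves its support, so we discard all other states. A *transition* is a draw $s\sim\nu$, $a\sim\mu(\cdot|s)$, $s'\sim P(\cdot|s,a)$, together with $r(s,a)$. Least squares on transitions uses

$$\langle f,f'\rangle=\sum_{s,a}\nu(s)\mu(a|s)f(s,a)f'(s,a),\qquad \|f\|^2=\langle f,f\rangle .$$

We write $\|\cdot\|_p$ for the corresponding $L^p$ norm, and $\Pi$ for the $\|\cdot\|$-projection onto a nonempty closed convex class $\mathcal F$.

Every function splits into a mean $\bar f=\mu f$ and a centered part $\tilde f=f-\mu f$. These are orthogonal, so $\|f\|^2=\|\bar f\|^2+\|\tilde f\|^2$.

### 2.3 Generalized Value Iteration Operator

Let $m_\beta f(s)=\beta^{-1}\log\big(|\mathcal A|^{-1}\sum_ae^{\beta f(s,a)}\big)$, with $m_\infty=m$. For $\alpha\in[0,1]$ and $\beta\in(0,\infty]$, AGVI with exact least squares is

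$$f_{k+1}=\Pi\big[r+\gamma Pm_\beta f_k+\alpha(f_k-m_\beta f_k)\big].\tag{1}$$

It contains AVI ($\alpha=0$, $\beta=\infty$), AL ($\beta=\infty$) and DPP ($\alpha=1$).

### 2.4 Influence of Actions

**Definition 1 (Influence).** The influence $\kappa$ is the least nonnegative number such that, for every state $s$ and every function $g$ on $\mathcal S$,

$$\operatorname{Var}_{a\sim\mu(\cdot|s)}\big[Pg(s,a)\big]\le\kappa\,\big[\mu Pg^2(s)-(\mu Pg(s))^2\big].$$

This is the squared maximal correlation (Rényi 1959) between action and next state, at the worst state. The law of total variance gives $\kappa\le1$. No restriction is placed on how actions affect rewards.

The quantity that governs our results is

$$\Gamma=\gamma^2(1+\kappa C).$$

## 3 The Algorithm and Theoretical Analyses

### 3.1 Centered Advantage Learning (CAL)

Fix $\alpha\in[0,1)$ and put $\tau=1-\alpha$. The CAL operator is

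$$Uf=r+\gamma P\big(\alpha\,\mu f+(1-\alpha)\,mf\big)+\alpha\,(f-\mu f).\tag{2}$$

A function $f$ represents the Q-value function $Q_f=\bar f+\tau\tilde f$, which has the same greedy policies. In this notation,

$$Uf=TQ_f+\alpha\tilde f=f+(TQ_f-Q_f).$$

Hence $U$ has the unique fixed point $f^*=\bar Q^*+\tilde Q^*/\tau$. As in AL, the action gaps are multiplied by $1/(1-\alpha)$ and the greedy policies are optimal.

We measure the quality of a class by its smallest Bellman residual,

$$b_{\mathcal F}=\inf_{f\in\mathcal F}\|TQ_f-Q_f\| .$$

It vanishes when $f^*\in\mathcal F$. The proofs of all theorems are in the appendices.

**Theorem 1 (Contraction of CAL).** *Suppose that*

$$\kappa\le\tau\quad\text{and}\quad\gamma^2(1+\tau C)<1.\tag{3}$$

*Such a $\tau\in(0,1]$ exists if and only if $\Gamma<1$. Let*

$$\zeta=\frac12\min\Big\{\tau,\ \frac{1-\gamma^2(1+\tau C)}{1+C}\Big\}.$$

*Then for all $f,f'$,*

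$$\|Uf-Uf'\|^2\le(1-\zeta)\|f-f'\|^2 .$$

*Consequently, for every nonempty closed convex $\mathcal F$, the iterates of $\Pi U$ converge geometrically to a unique fixed point $f_{\mathcal F}$, and $\|f_{\mathcal F}-f^*\|\le4b_{\mathcal F}/\zeta$.*

**Remark 1.** At $\alpha=0$ with uniform behavior, (3) reads $\gamma^2|\mathcal A|<1$, which excludes long horizons. Increasing the gap replaces $|\mathcal A|$ by $1+\kappa(|\mathcal A|-1)$. The algorithm needs only an upper bound on $\kappa$.

**Remark 2.** Theorem 1 gives $b_{\mathcal F}\le2\inf_{f\in\mathcal F}\|f-f^*\|$. Only one function has to be approximated. The usual inherent Bellman error requires approximating the backup of every member of the class.

### 3.2 Performance Bound for Approximate CAL

Approximate CAL regresses the target

$$r(s,a)+\gamma\,mQ_{f_k}(s')+\alpha\tilde f_k(s,a)$$

on $(s,a)$ over $\mathcal F$. The conditional mean of this target is $Uf_k$. Let $f_{k+1}\in\mathcal F$ be the result, and denote its excess risk by

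$$\varepsilon_k^2=\|f_{k+1}-Uf_k\|^2-\min_{f\in\mathcal F}\|f-Uf_k\|^2 .$$

This is the ordinary statistical error of supervised learning. It can be small even when $Uf_k$ is far from $\mathcal F$.

**Theorem 2 (Performance Bound).** *Assume (3), and let $\pi_k$ be greedy for $f_k$. Then*

$$\|V^*-V^{\pi_k}\|\le\frac{2\tau\sqrt C}{1-\sqrt\Gamma}\Big[(1-\zeta)^{k/2}\|f_0-f_{\mathcal F}\|+\sum_{j<k}(1-\zeta)^{(k-1-j)/2}\varepsilon_j+\frac{4b_{\mathcal F}}\zeta\Big].$$

*In particular, if $\kappa\le1/(HC)$ and $\tau=1/(HC)$, then*

$$\|V^*-V^{\pi_k}\|\le4e^{-k/(8HC)}\|f_0-f_{\mathcal F}\|+32\sqrt C\,H\Big(\max_{j<k}\varepsilon_j+2b_{\mathcal F}\Big).$$

#### Learning from One Transition at a Time

Let $\mathcal F=\{\phi^\top w:w\in\mathbb R^d\}$, where $|\phi(s,a)|\le L$ and $\omega I\preceq\mathbb E[\phi\phi^\top]\preceq I$ with $\omega>0$. Define the temporal difference

$$\Delta_f(s,a,s')=r(s,a)+\gamma\,mQ_f(s')-Q_f(s,a).$$

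Given independent transitions, incremental CAL starts at $w_0=0$ and, with $f_t=\phi^\top w_t$, performs

$$w_{t+1}=w_t+\eta_t\,\Delta_{f_t}(s_t,a_t,s_t')\,\phi(s_t,a_t).$$

For $\alpha=0$ this is linear Q-learning. It uses no target network, projection or regularizer.

**Theorem 3 (Incremental CAL).** *Assume (3) with $\kappa<\tau$, and put $\psi=1-\sqrt{\kappa/\tau}$ and $\sigma^2=\mathbb E\Delta_{f_{\mathcal F}}^2$. Use*

$$\eta_t=\frac2{\zeta\omega(t+t_0)},\qquad t_0=\frac{8L^2}{\psi\zeta\omega}.$$

*Then for every $n\ge1$,*

$$\mathbb E\|f_n-f_{\mathcal F}\|^2\le\frac{8L^2}{\zeta^2\omega^2n}\Big(\sigma^2+\frac4{\psi\zeta}\Big).$$

*If moreover $f^*\in\mathcal F$, $\kappa\le1/(4HC)$ and $\tau=1/(HC)$, then the greedy policy $\pi_n$ satisfies*

$$\mathbb E\|V^*-V^{\pi_n}\|\le264\,\frac{CL}\omega\sqrt{\frac{H^3}n}.\tag{4}$$

**Remark 3.** The horizon dependence in (4) is that of the tabular minimax rate (Azar, Munos, and Kappen 2013), and there is no burn-in. If $Q^*$ is linear in features $\phi_0$, then $f^*$ is linear in $\phi=\bar\phi_0+\tilde\phi_0/\tau$. Rescaling the gap therefore costs no expressive power.

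### 3.3 Sharpness of the Threshold

For $\kappa>0$, define

$$\theta=\frac{\log(1/\gamma)}{\log(1+\kappa C)} .$$

Then $\Gamma>1$ exactly when $\theta<1/2$.

**Theorem 4 (Limits above the Threshold).** *Fix any $|\mathcal A|\ge2$, $\gamma\in(0,1)$ and $\kappa\in(0,1]$ such that $\Gamma>1$ under uniform behavior.*

*(i) There is an MDP with influence $\kappa$ such that, for every $\alpha\in[0,1)$, the iterates of $\Pi U$ diverge on some one-dimensional subspace that contains $f^*$.*

*(ii) For every $n\ge1$ there are two MDPs with influence $\kappa$ and the following property. Any algorithm that knows both MDPs, and receives $n$ independent transitions from one of them, has on one of them*

$$\mathbb E\|V^*-V^\pi\|\ge\frac{\kappa^2\gamma(1-\gamma)}{24}(2n)^{-\theta}.$$

The exponent in (ii) is attainable, even for classes that are not convex.

**Theorem 5 (Matching Upper Bound).** *Let $\mathcal Q$ be a finite class of $[0,H]$-valued functions that contains $Q^*$. Let $p\ge2$ satisfy $\Lambda:=1-\gamma(1+\kappa C)^{1/p}>0$. There is a rule that selects $\hat Q\in\mathcal Q$ from $n$ independent transitions such that, with probability at least $1-\delta$, its greedy policy satisfies*

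$$\|V^*-V^\pi\|\le\frac{2H}\Lambda\Big(\frac{72(1+C)\log(4|\mathcal Q|/\delta)}{\Lambda^2n}\Big)^{1/p}.$$

**Remark 4.** If $\Gamma<1$, the choice $p=2$ gives the rate $n^{-1/2}$. If $\Gamma\ge1$, take $1/p=\theta-1/\log n$ for large $n$. Then $\Lambda$ is of order $1/\log n$, and the loss is $O(n^{-\theta}\log^2n)$. So $\theta$ is the minimax exponent above the threshold. Apart from the boundary $\Gamma=1$, CAL converges on precisely the range of parameters where any method can attain the usual regression rate.

### 3.4 Derivation of the Algorithm

Consider the Hilbert norm

$$N(Q)^2=\|\bar Q\|^2+\tau^{-1}\|\tilde Q\|^2 ,$$

which puts extra weight on differences between actions. By Lemma 7 and the Cauchy–Schwarz inequality,

$$\|mQ-mQ'\|\le\sqrt{1+\tau C}\,N(Q-Q').$$

A small $\tau$ thus makes maximization almost non-expansive. By Lemma 9, $N(Pg)\le\|g\|$ as long as $\tau\ge\kappa$. Together these give

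$$N(TQ-TQ')\le\gamma\sqrt{1+\tau C}\;N(Q-Q').$$

It remains to project in the norm $N$ when only one action is observed at each sampled state. The inner product of $N$ satisfies $\langle Q',Q_f\rangle_N=\langle Q',f\rangle$. Storing the gap-increased function $f$ therefore turns the $N$-projected Bellman equation into the ordinary least-squares fixed point $f=\Pi Uf$. This yields (2).

One special case needs no rescaling. Suppose the class is a sum of a closed convex class of state functions and a closed convex class of centered functions, with no shared parameters. Then the two projections coincide, and AVI itself converges when $\Gamma<1$. This is a dueling architecture with mean subtraction and fully separate streams. CAL gives the same stability under any convex coupling of the streams.

## 4 Worked Examples

We give three examples, all computed analytically. They show that centering is needed, that the gap must grow with the horizon, and that short time steps give small influence.

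### 4.1 Divergence of AGVI

**Proposition 6.** *Let $\gamma>31/32$. There are a transition kernel with two states, two actions and $\kappa=0$, and a one-dimensional $\mathcal F$, such that (1) diverges from some initial point for every reward function, every $\alpha\in[0,1]$ and every $\beta\in(0,\infty]$.*

*Proof.* Let both actions move to the other state, with $\mu$ and $\nu$ uniform. Let $\mathcal F$ be spanned by $\phi$, where $\phi(1,\cdot)=(4,4)$ and $\phi(2,\cdot)=(5,1)$. Then

$$2\|\phi\|^2=29,\qquad2\langle\phi,Pm\phi\rangle=32,\qquad2\langle\phi,m\phi\rangle=31 .$$

Write $f_k=x_k\phi$. Since $|m_\beta f-mf|\le\beta^{-1}\log2$, there is a constant $c$ such that, whenever $x_k\ge0$,

$$x_{k+1}\ge\frac{32\gamma-2\alpha}{29}\,x_k-c .$$

The multiplier exceeds one, so $x_k\to\infty$ if $x_0$ is large enough. ∎

For $r=0$ the class contains the exact solution. If also $\beta=\infty$, then $c=0$ and every $x_0>0$ diverges. By Theorem 1, CAL with a suitable $\alpha$ converges on this MDP for every closed convex class.

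### 4.2 Required Size of the Gap

Take a single state and $r=0$. Let $a_0$ be the least likely action, and put

$$\phi(a)=1+\frac\gamma2\Big(\frac{\mathbf 1\{a=a_0\}}{\mu(a_0)}-1\Big).$$

Then $mQ_\phi=1+\gamma\tau C/2$ and $\langle\phi,Q_\phi\rangle=1+\gamma^2\tau C/4$. Hence

$$\langle\phi,U\phi-\phi\rangle=\frac{\gamma^2\tau C}4-(1-\gamma).$$

CAL diverges on the span of $\phi$ when this is positive. Convergence on all classes thus requires a gap factor $1/\tau\ge\gamma^2HC/4$. The factor $HC$ in Theorem 2 has the right order.

### 4.3 Short Time Steps

Suppose that actions take effect with probability $q$, so that $P(\cdot|s,a)=(1-q)P_0(\cdot|s)+qP_1(\cdot|s,a)$. The variance under $\mu P$ is at least $q$ times the variance under $\mu P_1$, which gives $\kappa\le q$. This covers controlled jump processes with bounded rates and time step $h$, with $q=O(h)$.

Next, consider the Euler step $s'\sim\mathcal N(s+h\,b(s,a),\,h\Sigma(s))$. By Cauchy–Schwarz and convexity, $\kappa$ is at most the largest $\chi^2$-divergence between the next-state laws of two actions. So $\kappa\le e^{hM^2}-1$, where $M$ bounds $|\Sigma(s)^{-1/2}(b(s,a)-b(s,a'))|$.

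In both cases $\kappa\le Kh$ for a constant $K$ and small $h$. Let $\gamma=1-Rh$, and scale the rewards to $[0,h]$. Then $\Gamma<1$ for all small $h$ whenever $KC<2R$. If $KC\le R/4$ and $f^*\in\mathcal F$, the bound (4) becomes

$$\mathbb E\|V^*-V^{\pi_n}\|\le\frac{264\,CL}{\omega R^{3/2}\sqrt{nh}} .$$

For given $L$ and $\omega$, the time step enters only through the total observed time $nh$. This is the robustness that Baird sought.

## 5 Related Work

The analysis of Kozuno, Uchibe, and Doya (2017) was extended by Vieillard et al. (2020), and Kozuno et al. (2022) derived tabular sample complexity bounds for the same family. Chen, Lu, and Zhang (2026) attain the tabular minimax rate at every accuracy with a model-free method. The benefits in these works come from averaging or reducing noise. The benefit here is different, since it persists with infinite data.

Classical bounds for fitted value iteration need a small inherent Bellman error and concentrability (Munos and Szepesvári 2008). Convergence for arbitrary linear features is known for on-policy evaluation and for optimal stopping (Tsitsiklis and Van Roy 1997; 1999). For control, Melo, Meyn, and Ribeiro (2008) and Chen et al. (2022) use a joint condition on the features and the behavior policy. Imposed on all feature maps, it amounts to the case $\alpha=0$ of (3). The stochastic approximation argument in Appendix C follows the pattern of Bhandari, Russo, and Singal (2018).

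The closest earlier work we know is Mou (2026). For elliptic controlled diffusions, it establishes Hilbert-space properties of Bellman operators and oracle inequalities for a proximal method that fits value and advantage functions. Our results apply to general MDPs, and they identify the exact threshold together with a matching statistical barrier. The step in which conditional variance absorbs the control term is familiar from regression schemes for backward stochastic differential equations (Gobet, Lemor, and Warin 2005).

The ingredients of CAL also have precedents. Rescaling advantages by the time step is due to Baird (1993) and was developed by Tallec, Blier, and Ollivier (2019). Subtracting the mean advantage appears in dueling networks (Wang et al. 2016), and centering under the behavior policy appears in Tang et al. (2023).

Foster et al. (2022) and Jia et al. (2024) show that realizability and coverage do not in general give sample complexity polynomial in the horizon. Xie and Jiang (2021) obtain such a bound under a stronger coverage condition by comparing candidates in pairs. Theorem 5 borrows the pairwise comparison from them and uses different tests.

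## 6 Conclusion

Increasing the action gap around the mean changes the norm in which least squares operates. When $\gamma^2(1+\kappa C)<1$, this makes off-policy dynamic programming converge on every closed convex class. Above that threshold, no algorithm achieves the regression rate.

The condition is a real restriction: deterministic systems in which actions change the next state have $\kappa=1$. Our analysis also assumes a known behavior policy and independent transitions from its stationary distribution. The rule in Theorem 5 compares all pairs of candidates, and we do not know whether a regression-based method can match it above the threshold.

## Appendix A: Lemmas Related to Centering

**Lemma 7.** *For all $f$, $s$ and $a$, we have $\tilde f(s,a)^2\le C\,\mu\tilde f^2(s)$.*

*Proof.* Since $\mu\tilde f=0$,

$$\tilde f(s,a)=\sum_{a'}\mu(a'|s)\Big(\frac{\mathbf 1\{a'=a\}}{\mu(a|s)}-1\Big)\tilde f(s,a').$$

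The bracket has second moment $1/\mu(a|s)-1\le C$. Apply Cauchy–Schwarz. ∎

**Lemma 8.** *Under (3), every $f$ satisfies*

$$\gamma^2\big\|\,m|Q_f|\,\big\|^2\le\|\bar f\|^2+\tau\|\tilde f\|^2-\zeta\|f\|^2 .$$

*Proof.* Fix $s$, and put $u=|\bar f(s)|$ and $v=(\mu\tilde f^2(s))^{1/2}$. Lemma 7 gives $m|Q_f|(s)\le u+\tau\sqrt C\,v$. By Cauchy–Schwarz,

$$(u+\tau\sqrt C\,v)^2\le\Big(\frac1{1-\zeta}+\frac{\tau C}{1-\zeta/\tau}\Big)\big((1-\zeta)u^2+(\tau-\zeta)v^2\big).$$

Both $\zeta$ and $\zeta/\tau$ are at most $1/2$, and $1/(1-x)\le1+2x$ on $[0,1/2]$. So $\gamma^2$ times the first factor is at most

$$\gamma^2(1+\tau C)+2\zeta(1+C)\le1 .$$

Average over $s\sim\nu$. ∎

**Lemma 9.** *Let $g$ be a function on $\mathcal S$, and let $y=Pg$.*

*(a) If $\tau\ge\kappa$ and $\tau>0$, then $\|\bar y\|^2+\tau^{-1}\|\tilde y\|^2\le\|g\|^2$.*

*(b) For every policy $\pi$ and every $p\ge2$, we have $\|\pi Pg\|_p\le(1+\kappa C)^{1/p}\|g\|_p$.*

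*Proof.* Definition 1 says that $\mu\tilde y^2\le\kappa(\mu Pg^2-\bar y^2)$ at every state. Hence $\bar y^2+\tau^{-1}\mu\tilde y^2\le\mu Pg^2$. By stationarity, the $\nu$-average of the right side is $\|g\|^2$. This proves (a).

By Lemma 7 and Cauchy–Schwarz,

$$|y|\le|\bar y|+\sqrt{\kappa C\,(\mu Pg^2-\bar y^2)}\le\sqrt{(1+\kappa C)\,\mu Pg^2}.$$

Apply this to $|g|^{p/2}$, and use Jensen's inequality:

$$|Pg(s,a)|^p\le\big(P|g|^{p/2}(s,a)\big)^2\le(1+\kappa C)\,\mu P|g|^p(s).$$

The right side does not depend on $a$, so it also bounds $|\pi Pg(s)|^p$. Averaging over $\nu$ proves (b). ∎

**Lemma 10.** *Let $\pi$ be greedy for $Q$, and put*

$$e(s)=\max_a(Q-Q^*)(s,a)-\min_a(Q-Q^*)(s,a).$$

*If $p\ge2$ and $\gamma(1+\kappa C)^{1/p}<1$, then*

$$\|V^*-V^\pi\|_p\le\frac{\|e\|_p}{1-\gamma(1+\kappa C)^{1/p}} .$$

*Proof.* Greediness gives $0\le V^*-\pi Q^*\le e$. Also,

$$V^*-V^\pi=(V^*-\pi Q^*)+\gamma\pi P(V^*-V^\pi).$$

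Take norms and use Lemma 9(b). ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1 Proof Sketch

Taking an expectation over the next state removes its variance from the squared norm. That saving pays for the centered part of the backup, even after this part is weighted by $1/\tau$. Lemma 8 then controls the maximum.

### B.2 Proofs

*Proof of Theorem 1.* Condition (3) implies $\Gamma<1$. Conversely, if $\Gamma<1$, take $\tau=\kappa$ when $\kappa>0$ and a small enough $\tau$ when $\kappa=0$.

Put $d=f-f'$ and $g=\gamma(mQ_f-mQ_{f'})$. Since $|g|\le\gamma\,m|Q_d|$, Lemma 8 gives

$$\|g\|^2\le\|\bar d\|^2+\tau\|\tilde d\|^2-\zeta\|d\|^2.\tag{5}$$

With $y=Pg$, we have $Uf-Uf'=y+\alpha\tilde d$. Using orthogonality, convexity of the squared norm, Lemma 9(a) and (5) in turn,

$$\begin{aligned}
\|Uf-Uf'\|^2&=\|\bar y\|^2+\|\tau(\tilde y/\tau)+\alpha\tilde d\|^2\\
&\le\|\bar y\|^2+\tau^{-1}\|\tilde y\|^2+\alpha\|\tilde d\|^2\\
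&\le\|g\|^2+\alpha\|\tilde d\|^2\\
&\le(1-\zeta)\|d\|^2 .
\end{aligned}$$

The projection $\Pi$ is non-expansive, so $\Pi U$ is a contraction with modulus $\sqrt{1-\zeta}\le1-\zeta/2$. Banach's theorem gives $f_{\mathcal F}$ and geometric convergence.

For $f\in\mathcal F$, we have $\Pi f=f$. Therefore

$$\|f_{\mathcal F}-f\|\le\|\Pi Uf_{\mathcal F}-\Pi Uf\|+\|\Pi Uf-\Pi f\|\le(1-\zeta/2)\|f_{\mathcal F}-f\|+\|Uf-f\|,$$

and so

$$\|f_{\mathcal F}-f\|\le\frac2\zeta\|TQ_f-Q_f\|.\tag{6}$$

The same argument without $\Pi$ gives the same bound for $\|f^*-f\|$. Add the two bounds and take the infimum over $f\in\mathcal F$. ∎

*Proof of Theorem 2.* For $f\in\mathcal F$ and any $y$, convexity of $\mathcal F$ gives

$$\|f-y\|^2\ge\|\Pi y-y\|^2+\|f-\Pi y\|^2 .$$

Thus $\|f_{k+1}-\Pi Uf_k\|\le\varepsilon_k$, and

$$\|f_{k+1}-f_{\mathcal F}\|\le\sqrt{1-\zeta}\,\|f_k-f_{\mathcal F}\|+\varepsilon_k .$$

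Unrolling this and applying Theorem 1 shows that $\|f_k-f^*\|$ is at most the bracket in the statement.

Let $d=f_k-f^*$. Then $Q_{f_k}-Q^*=\bar d+\tau\tilde d$. By Lemma 7, the function $e$ of Lemma 10 satisfies $e\le2\tau(C\mu\tilde d^2)^{1/2}$. Lemma 10 with $p=2$ yields

$$\|V^*-V^{\pi_k}\|\le\frac{2\tau\sqrt C}{1-\sqrt\Gamma}\|f_k-f^*\|.\tag{7}$$

This proves the first claim.

If $\kappa\le\tau=1/(HC)$, then $\Gamma\le\gamma^2(1+\tau C)=\gamma^2(2-\gamma)\le\gamma$. Consequently

$$\zeta\ge\frac1{4HC},\qquad\frac{2\tau\sqrt C}{1-\sqrt\Gamma}\le\frac4{\sqrt C}.\tag{8}$$

Together with $\sum_{j\ge0}(1-\zeta)^{j/2}\le2/\zeta$, this gives the second claim. ∎

## Appendix C: Proof of Theorem 3

### C.1 Proof Sketch

We strengthen the contraction so that the mean update also controls the part of the noise that depends on the current error. This allows an initial step size that does not shrink with the horizon.

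### C.2 Proofs

**Lemma 11.** *Assume (3) with $\kappa<\tau$. For any $f,f'$, let $d=f-f'$ and $Z=\Delta_{f'}-\Delta_f$. Then*

$$2\,\mathbb E[d(s,a)Z]\ge\zeta\|d\|^2+\frac\psi2\,\mathbb EZ^2 .$$

*Proof.* With $g$ as in (5),

$$Z=\bar d(s)+\tau\tilde d(s,a)-g(s').$$

Put $W^2=\mathbb E(\bar d(s)-g(s'))^2$. By stationarity,

$$W^2=\|\bar d\|^2-2\,\mathbb E[\bar d(s)g(s')]+\|g\|^2 .$$

Also $W^2\ge\mathbb E\operatorname{Var}(g(s')\mid s)$. With $y=Pg$, Definition 1 therefore gives

$$\mathbb E[\tilde d(s,a)g(s')]=\langle\tilde d,\tilde y\rangle\le\sqrt\kappa\,\|\tilde d\|\,W .$$

Combining these facts with (5),

$$\begin{aligned}
2\,\mathbb E[dZ]&=W^2+\|\bar d\|^2-\|g\|^2+2\tau\|\tilde d\|^2-2\,\mathbb E[\tilde d(s,a)g(s')]\\
&\ge\zeta\|d\|^2+W^2+\tau\|\tilde d\|^2-2\sqrt\kappa\,\|\tilde d\|\,W\\
&\ge\zeta\|d\|^2+\psi\big(W^2+\tau\|\tilde d\|^2\big).
\end{aligned}$$

Finally, $\mathbb EZ^2\le2W^2+2\tau^2\|\tilde d\|^2\le2(W^2+\tau\|\tilde d\|^2)$. ∎

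*Proof of Theorem 3.* Write $f_{\mathcal F}=\phi^\top w_{\mathcal F}$ and $x_t=\mathbb E|w_t-w_{\mathcal F}|^2$. Since $\mathcal F$ is a subspace and $f_{\mathcal F}=\Pi Uf_{\mathcal F}$, we have $\mathbb E[\phi\,\Delta_{f_{\mathcal F}}]=0$.

Condition on $w_t$, and apply Lemma 11 to $f=f_t$ and $f'=f_{\mathcal F}$. Since $\Delta_{f_t}=\Delta_{f_{\mathcal F}}-Z$,

$$x_{t+1}\le(1-\eta_t\zeta\omega)x_t-\frac{\eta_t\psi}2\,\mathbb EZ^2+2\eta_t^2L^2(\sigma^2+\mathbb EZ^2).$$

Because $\eta_t\le\psi/(4L^2)$, the terms in $\mathbb EZ^2$ have a nonpositive sum.

Let $B=8L^2\sigma^2/(\zeta\omega)^2$ and $j=t+t_0$. Note that $t_0\ge16$, since $L^2\ge\omega$ and $\zeta\le1/2$. We obtain $x_{t+1}\le(1-2/j)x_t+B/j^2$, and hence

$$j(j-1)\,x_{t+1}\le(j-1)(j-2)\,x_t+B .$$

Sum over $t<n$. Since $(n+t_0-1)(n+t_0-2)\ge\max\{n^2,nt_0\}$,

$$x_n\le\frac{t_0x_0+B}n .$$

Inequality (6) with $f=0$ gives $\|f_{\mathcal F}\|\le2/\zeta$, so $x_0\le4/(\zeta^2\omega)$. As $\mathbb E\|f_n-f_{\mathcal F}\|^2\le x_n$, the first claim follows.

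If $f^*\in\mathcal F$, then $f_{\mathcal F}=f^*$. We have $0\le\gamma PV^*\le V^*\le H$, so stationarity gives

$$\sigma^2=\gamma^2\|V^*\|^2-\|\gamma PV^*\|^2\le2H\,\mathbb E[V^*-\gamma PV^*]=2H(1-\gamma)\,\mathbb EV^*\le2H .$$

Under the stated choices, $\psi\ge1/2$ and (8) holds. Hence

$$\mathbb E\|f_n-f^*\|^2\le\frac{4352\,H^3C^3L^2}{\omega^2n}.$$

Inequalities (7) and (8) and Jensen's inequality give (4). ∎

## Appendix D: Proof of Theorem 4

Both parts use a chain with states $0,\dots,k$. Put

$$q=\frac{\kappa(1+C)}{1+\kappa C}\in[\kappa,1],\qquad\rho=\frac1{1+\kappa C}.$$

From a state $i<k$, action $a$ moves to $i+1$ with probability $u(a)$ and to $0$ otherwise. Here $u(1)=1$, and $u(a)=1-q$ for $a\ne1$. From state $k$, every action moves to $0$.

Under uniform behavior, $u$ has mean $\rho$ and variance

$$\frac{q^2C}{(1+C)^2}=\kappa\rho(1-\rho).$$

The next state takes at most two values, so the influence is exactly $\kappa$. The stationary distribution is $\nu(i)=\nu(0)\rho^i$, with $\nu(0)\ge1-\rho\ge\kappa/2$.

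*Proof of (i).* Let $r=0$, so that $f^*=0$. Put $z_0=z_k=0$ and $z_i=\rho^{-i/2}$ for $0<i<k$. Let

$$\phi(i,a)=z_i\big(\bar u+\tilde u(a)/\tau\big).$$

Then $Q_\phi(i,a)=z_iu(a)$ and $mQ_\phi=z$. It follows that $TQ_\phi(i,a)=\gamma z_{i+1}u(a)$ for $i<k$. Therefore

$$\frac{\langle\phi,TQ_\phi\rangle}{\langle\phi,Q_\phi\rangle}=\frac{\gamma\sum_{i<k}\nu(i)z_iz_{i+1}}{\sum_i\nu(i)z_i^2}=\sqrt\Gamma\;\frac{k-2}{k-1}.$$

This exceeds one for a large $k$ that does not depend on $\alpha$. On the span of $\phi$, for $x>0$,

$$\Pi U(x\phi)=x\Big(1+\frac{\langle\phi,TQ_\phi-Q_\phi\rangle}{\|\phi\|^2}\Big)\phi .$$

Since $\langle\phi,Q_\phi\rangle>0$, the multiplier exceeds one and the iterates diverge. ∎

*Proof of (ii).* Let

$$k=\Big\lceil\frac{\log(2n)}{\log(1+\kappa C)}\Big\rceil,\qquad c=\frac{q(1-\gamma)\gamma^k}3 .$$

In MDP $j\in\{0,1\}$, actions $a\ne1$ earn $c$ at state $0$, every action earns $j$ at state $k$, and all other rewards are zero. In both MDPs, for $a\ne1$,

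$$Q^*(0,1)-Q^*(0,a)=\gamma q\big(V^*(1)-V^*(0)\big)-c.\tag{9}$$

In MDP $0$, all reward is earned at state $0$. So $V^*(1)\le V^*(0)$, and (9) is at most $-c$.

In MDP $1$, we have $V^*(0)\ge\gamma^k$ and

$$V^*(0)\le c+\gamma\max\{V^*(0),V^*(1)\}.$$

Since $c<(1-\gamma)V^*(0)$, the maximum must be $V^*(1)$. Hence

$$\gamma\big(V^*(1)-V^*(0)\big)\ge(1-\gamma)\gamma^k-c,$$

and (9) is at least $3c-qc-c\ge c$.

So for any policy, the losses at state $0$ in the two MDPs sum to at least $c$. With probability at least $1-n\rho^k\ge1/2$, no transition starts at $k$. On this event the data from the two MDPs can be coupled to be identical. One of the two expected losses is therefore at least $\nu(0)c/4$. To finish, use $\nu(0)\ge\kappa/2$, $q\ge\kappa$ and $\gamma^k\ge\gamma(2n)^{-\theta}$. ∎

## Appendix E: Proof of Theorem 5

### E.1 Proof Sketch

Above the threshold, $\gamma\pi P$ still contracts in $L^p$ for large enough $p$. The Bellman residual of a wrong candidate must then correlate with the $(p-1)$-th power of its distance from $Q^*$. We test this correlation for every pair of candidates.

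### E.2 Proofs

For $Q,Q'\in\mathcal Q$, let $d(s)=m|Q-Q'|(s)/H\in[0,1]$. Let $a_s$ attain this maximum, and let $\sigma_s$ be the sign of $(Q-Q')(s,a_s)$. Put $D=\|d\|_p^p$. For a transition, define

$$X_{Q,Q'}=\sigma_s\,d(s)^{p-1}\,\frac{\mathbf 1\{a=a_s\}}{\mu(a|s)}\cdot\frac{Q(s,a)-r(s,a)-\gamma\,mQ(s')}H-\frac\Lambda2\,d(s)^p .$$

Let $\hat X_{Q,Q'}$ be its sample mean. The rule selects $\hat Q$ to minimize $\max_{Q'\in\mathcal Q}\hat X_{Q,Q'}$ over $Q\in\mathcal Q$.

*Means.* If $Q=Q^*$, the first term has mean zero, so $\mathbb EX=-\Lambda D/2$.

If $Q'=Q^*$, then $|mQ-V^*|\le Hd$, which gives

$$\frac{\sigma_s\,(Q-TQ)(s,a_s)}H\ge d(s)-\gamma Pd(s,a_s).$$

By Hölder's inequality and Lemma 9(b),

$$\gamma\,\mathbb E\big[d(s)^{p-1}Pd(s,a_s)\big]\le(1-\Lambda)D .$$

Hence $\mathbb EX\ge\Lambda D/2$.

*Deviations.* The temporal difference divided by $H$ lies in $[-1,1]$, and $2p-2\ge p$. So $|X|\le2(1+C)$ and $\mathbb EX^2\le3(1+C)D$.

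Put $\ell=\log(4|\mathcal Q|/\delta)$. Apply Bernstein's inequality to the at most $2|\mathcal Q|$ pairs that involve $Q^*$. With probability at least $1-\delta$, all of them satisfy

$$|\hat X-\mathbb EX|\le\sqrt{\frac{6(1+C)D\ell}n}+\frac{8(1+C)\ell}{3n}\le\frac{\Lambda D}4+\xi,\qquad\text{where }\ \xi=\frac{9(1+C)\ell}{\Lambda n}.$$

*Conclusion.* On this event, $\max_{Q'}\hat X_{Q^*,Q'}\le\xi$. By the choice of $\hat Q$, the pair $(\hat Q,Q^*)$ then satisfies

$$\frac{\Lambda D}4-\xi\le\hat X_{\hat Q,Q^*}\le\xi .$$

Thus $D\le72(1+C)\ell/(\Lambda^2n)$. The function $e$ of Lemma 10 is at most $2Hd$, so

$$\|V^*-V^\pi\|\le\|V^*-V^\pi\|_p\le\frac{2H}\Lambda\,D^{1/p}.$$

This is the claimed bound. ∎
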